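\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Parameter Counting Governs the Sample Complexity of Neural Networks\\ If and Only If Their Gates Are Definable in an o-Minimal Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward networks whose gates are definable in an o-minimal structure have finite sample complexity, and at high accuracy this complexity is at most linear in the number $P$ of parameters. We prove a converse, with a gap. Take any dictionary of continuous gates that includes one non-polynomial locally Lipschitz activation. If no o-minimal structure defines the dictionary, then it yields networks with $P$ parameters on which every learner needs $\Omega(P^2\eps^{-1}\log(1/\eps))$ examples under bounded label noise. It also yields networks of VC dimension $\Omega(P^2\log P)$. For a single activation, these networks are ordinary fully connected MLPs. Both lower bounds are optimal: we construct a non-definable activation that attains them. Consequently, any subquadratic bound on the high-accuracy sample complexity improves automatically to a linear one, and such a bound holds exactly when the gates are definable in an o-minimal structure.
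\end{abstract}

\section{Introduction}

Neural architectures are assembled from a growing supply of activations, attention mechanisms and normalization layers. Kratsios, Cousins, S\'aez de Oc\'ariz Borde, Kim and Brugiapaglia~\cite{source} showed that one hypothesis covers the standard choices: their gates are definable in an o-minimal structure, and so every fixed network built from them has finite sample complexity. Behind this guarantee is a counting law. A definable network with $P$ parameters labels $N$ points in $O(N^P)$ ways, however deep it is.

O-minimality looks like much more than a learner could need. It constrains every set that can be described from the gates using arbitrarily many quantifiers, whereas a forward pass uses none. One might therefore expect many non-definable gates to be statistically just as good.

\begin{center}
\fbox{\emph{For which gates does the number of parameters control the sample complexity of every network?}}
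\end{center}

We show that these are \emph{exactly} the gates definable in an o-minimal structure. Consider the coefficient of $\eps^{-1}\ln(1/\eps)$ in the sample complexity of classification with bounded label noise. For a definable dictionary it is at most $16P$ for every network. For any other dictionary of continuous gates containing a non-polynomial locally Lipschitz activation, there are networks for which it is $\Omega(P^2)$ (Theorem~\ref{thm:main}). There is also a converse in the agnostic PAC model of~\cite{source}: a VC bound of order $o(P^2\log P)$ forces o-minimality (Theorem~\ref{thm:vc}). Neither threshold can be raised (Theorem~\ref{thm:sharp}).

The networks in the lower bounds use no weight sharing and no frozen weights. Every coefficient is counted in $P$.

\paragraph{Takeaways.}
The \emph{theoretical takeaway} is that o-minimality of a dictionary is equivalent to a statement about learning curves. The \emph{practical takeaway} concerns depth. With definable gates, its statistical cost becomes a lower-order term as the target error decreases. With non-definable gates, depth can multiply the leading term, even when the VC dimension obeys the familiar bound for ReLU networks.

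\section{Background and Preliminaries}

The passage from tameness to learnability goes back to Macintyre and Sontag~\cite{MS}. The bound $O(N^P)$ is due to Karpinski and Macintyre, to Wilkie, and to Johnson and Laskowski~\cite{JL}; see~\cite[Theorem~1.1]{ADHMS} and the discussion there. Its effect on high-accuracy sample complexity is also used in~\cite{Filmus}.

In the opposite direction, particular oscillating activations are known to give infinite VC dimension~\cite{Sontag}. Finite VC dimension alone cannot imply o-minimality, because all families definable in $(\R,+,\cdot,2^{\mathbb Z})$ have finite VC dimension~\cite[Section~6]{GH}. The closest earlier converse is Simon's theorem that dp-minimal expansions of $(\R,<,+)$ are o-minimal~\cite{Simon}; see also~\cite{DG}. It yields o-minimality when the counting law is assumed for \emph{all first-order formulas}. We assume a bound only for networks, and allow it to be any subquadratic function of $P$.

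Deriving o-minimality from quantifier-free information is the subject of Wilkie's theorem of the complement~\cite{Wilkie} and its variants~\cite{KM,Lion,FS}. Those results have smoothness hypotheses that a sample-complexity bound does not directly supply. We therefore prove the criterion we need, Proposition~\ref{prop:key}, from first principles.

\subsection{Notation and Terminology}

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the maximum norm. A \emph{box} is a product of non-degenerate compact intervals. A map $f:\R^n\times\R^P\to\R$ determines classifiers $h_\theta(x)=I(f(x,\theta)>0)$. Its \emph{growth function} $\Pi_f(N)$ is the largest number of labelings they induce on $N$ points. Its VC dimension is the supremum of those $N$ with $\Pi_f(N)=2^N$.

\begin{definition}[Sample Complexity under Bounded Noise]
A law of $(X,Y)$ on $\R^n\times\{0,1\}$ has \emph{target} $h_\theta$ if $\Prob(Y\ne h_\theta(X)\mid X)\le 1/4$ almost surely. Let $N_f(\eps)$ be the least $N$ for which some learner has the following guarantee. For every $\theta$ and every law with target $h_\theta$, given $N$ i.i.d.\ examples, it returns with probability at least $1/2$ a classifier $\hat h$ satisfying $\Prob(\hat h(X)\ne h_\theta(X))\le\eps$. Set
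\[
 s(f)=\limsup_{\eps\to0}\frac{N_f(\eps)}{\eps^{-1}\ln(1/\eps)},
 \qquad
 d(f)=\limsup_{N\to\infty}\frac{\ln\Pi_f(N)}{\ln N}.
\]
\end{definition}

Learners may be randomized, improper and computationally unbounded. The number $d(f)$ is the \emph{VC density} of the class.

\subsection{Background in Mathematical Logic: O-Minimal Dictionaries}

A \emph{structure on $(\R,<)$} consists of a Boolean algebra of subsets of $\R^n$ for each $n$. These algebras are closed under Cartesian products and coordinate projections, and contain all singletons and all sets $\{x_i<x_j\}$. Their members are called \emph{definable}, as are functions with definable graphs. The structure is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. It \emph{expands the real field} if addition and multiplication are definable. See~\cite{vdD} for the general theory.

\begin{definition}[O-Minimal Dictionary]
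A \emph{dictionary} $\G$ is any set of continuous functions $g:\R^{n_g}\to\R$, called \emph{gates}. It is \emph{o-minimal} if one o-minimal structure expanding the real field defines all its gates.
\end{definition}

For continuous gates, this is the standing assumption of~\cite{source}. A vector-valued gate is represented by its coordinates, and a parametrized gate is viewed as a function of all its arguments.

\subsection{Feedforward Networks over a Dictionary}

\begin{definition}[$\G$-Network]
A \emph{$\G$-network}, or \emph{architecture}, has real inputs and a finite ordered list of \emph{units}. A unit computes $g(a_1,\dots,a_{n_g})$, where $g\in\G$ and each $a_i$ is an affine function of specified inputs and earlier units. Each output is an affine function of specified inputs and units. The parameter $\theta\in\R^P$ lists all coefficients of all these affine functions, including their biases.

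The \emph{depth} is the largest number of units on a directed path. A network is \emph{layered} if its units form consecutive fully connected layers, with the inputs feeding only the first and the outputs reading only the last. Its \emph{width} is then the largest number of units in a layer.
\end{definition}

For a scalar activation $\sigma$, a layered $\{\sigma\}$-network is a standard MLP.

\paragraph{The Key Insight: A Non-Definable Dictionary Folds Space Arbitrarily Often.}
The \emph{fold number} $\mu(F)$ of a continuous map $F:\R^k\to\R^k$ is the supremum of those $M$ for which there are pairwise disjoint boxes $Q_1,\dots,Q_M$ such that $\bigcap_i F(Q_i)$ has non-empty interior. We say that $\G$ has \emph{bounded folding} if $\sup_\theta\mu(F(\cdot,\theta))<\infty$ for every $\G$-network $F$ with equally many inputs and outputs.

\begin{proposition}[Bounded Folding Implies Definability]\label{prop:key}
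Every dictionary with bounded folding is o-minimal.
\end{proposition}

Thus any failure of o-minimality, however many quantifiers are used to exhibit it, can be seen in the forward pass of one fixed architecture. To read information out of that architecture we need one ordinary activation.

\begin{assumption}[One Ordinary Activation]\label{ass}
The dictionary $\G$ contains a locally Lipschitz function $\sigma:\R\to\R$ that is not a polynomial.
\end{assumption}

\section{Main Statistical Guarantees}

Part~(a) of our first theorem follows from known results and is included to display the dichotomy. The contribution is part~(b).

\begin{theorem}[Linear or Quadratic: The Bounded-Noise Case]\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] If $\G$ is o-minimal, then every scalar-output $\G$-network $f$ with $P$ parameters satisfies
\[
 \Pi_f(N)=O(N^P)
 \qquad\text{and}\qquad
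 N_f(\eps)\le\bigl(16P+o(1)\bigr)\frac{\ln(1/\eps)}{\eps}
 \quad\text{as }\eps\to0.
\]
\item[(b)] If $\G$ is not o-minimal, there is a constant $C=C(\G)$ with the following property. For all integers $n\ge L\ge1$, some layered $\G$-network $f$ of width at most $C$ and depth at most $CL$, with at most $Cn$ parameters, satisfies
\[
 \Pi_f(N)\ge\Bigl\lfloor\frac{N}{nL}\Bigr\rfloor^{nL}
 \qquad\text{and}\qquad
 N_f(\eps)\ge\frac{nL}{5}\cdot\frac{\ln(1/\eps)}{\eps}
\]
for all $N$ and all sufficiently small $\eps$.
\end{enumerate}
\end{theorem}

Write $s_\G(P)$ and $d_\G(P)$ for the suprema of $s(f)$ and $d(f)$ over $\G$-networks with at most $P$ parameters. Taking $n=L=\lfloor P/C\rfloor$ gives the characterization.

\begin{corollary}[Statistical Characterization of O-Minimality]\label{cor:char}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\G$ is o-minimal;
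\item[(ii)] $d_\G(P)\le P$ and $s_\G(P)\le16P$ for all $P$;
\item[(iii)] $\liminf_{P\to\infty}d_\G(P)/P^2=0$;
\item[(iv)] $\liminf_{P\to\infty}s_\G(P)/P^2=0$.
\end{enumerate}
\end{corollary}

In the agnostic model, the sample complexity at confidence $1-\delta$ has order $(K+\log(1/\delta))/\eps^2$, where $K$ is the VC dimension. For ReLU networks, the largest possible $K$ has order $P^2$~\cite{GJ,BHLM}. No non-definable dictionary does as well.

\begin{theorem}[Small VC Dimension Implies Definability: The Agnostic Case]\label{thm:vc}
Suppose Assumption~\ref{ass} holds and $\G$ is not o-minimal. There is $c>0$ such that, for all large $P$, some layered $\G$-network with at most $P$ parameters has VC dimension at least $cP^2\log P$.
\end{theorem}

For activations such as the sine, these quantities are already infinite at a fixed size. The next result shows that the lower bounds above are nevertheless the best possible.

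\begin{theorem}[Both Thresholds Are Optimal]\label{thm:sharp}
There are a $1$-Lipschitz function $\sigma_*:\R\to[0,1]$, definable in no o-minimal structure, and an absolute constant $C$ such that every scalar-output $\{\sigma_*\}$-network $f$ with $P$ parameters and depth $L\ge1$ satisfies
\[
 \Pi_f(N)\le(2NP)^{CPL}\qquad\text{for all }N\ge1.
\]
In particular, $d(f)$ and $s(f)$ are $O(PL)$, and the VC dimension is $O(PL\log(2P))$. Since $L\le P$, these bounds are $O(P^2)$ and $O(P^2\log(2P))$, respectively.
\end{theorem}

\paragraph{Intuition of Proofs: What Non-Definability Does.}
A map with $M$ folds can be rescaled so that each of $M$ boxes covers all of them. As in Smale's horseshoe~\cite{Smale}, one initial point then encodes an arbitrary word over $[M]$, and each application of the map reveals the next letter. We store $n$ initial points in the first layer and decode $L$ letters from each. This follows the bit-extraction constructions of~\cite{KS,BMM,BHLM}, except that the alphabet can grow without changing the architecture.

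For Proposition~\ref{prop:key}, we describe sets by the parity of the number of solutions of a system of network equations. Bounded folding limits how often this parity changes along a line. An existential quantifier can then be removed by repeatedly halving the number of intervals in a fibre. Trading existence for counting is an idea of Toda~\cite{Toda}, brought to real geometry in~\cite{BZ}. Our use of descriptions that are correct only on finite sets is modeled on externally definable sets and honest definitions~\cite{CS}.

For Theorem~\ref{thm:sharp}, we place bumps along a very fast sequence, in the spirit of~\cite{FM}. We show that polynomially many bumps account for all labelings of any given sample.

\paragraph{Scope and Limitations.}
The gates are continuous and everywhere defined, and the weights are unrestricted real numbers. The lower bounds are worst-case over input distributions, and their constants depend on the dictionary. The convergence in Theorem~\ref{thm:main}(a) is not uniform over architectures. Theorem~\ref{thm:vc} is a one-way implication: we do not claim that o-minimality gives an $O(P^2)$ VC bound.

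\section{From Theory to Practice: Consequences for Architectures}

For standard MLPs, the dichotomy needs no auxiliary gates or skip connections.

\begin{corollary}[The Dichotomy for MLPs]\label{cor:mlp}
Let $\sigma:\R\to\R$ be locally Lipschitz. If $\{\sigma\}$ is o-minimal, every MLP $f$ with activation $\sigma$ and $P$ parameters has $s(f)\le16P$. Otherwise there is $c>0$ such that, for all large $P$, some such MLP of bounded width with at most $P$ parameters has $s(f)\ge cP^2$.
\end{corollary}

Passing through o-minimality also gives implications whose statements involve no logic.

\begin{corollary}[Guarantees Transfer between Architectures]\label{cor:transfer}
Suppose Assumption~\ref{ass} holds, and that $\G$-networks satisfy either $s_\G(P)=o(P^2)$ or a VC bound of order $o(P^2\log P)$. Then, for every $r$, each gate is $C^r$ on a dense open set. Moreover, $\Pi_f(N)=O(N^P)$ for every fixed model $f$ with $P$ free parameters, possibly shared, built from the gates of $\G$, polynomial layers, softmax attention, normalization, top-$k$ routing, and equilibrium layers with unique equilibria.
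\end{corollary}

On the other hand, good behaviour cannot be checked one gate at a time.

\begin{corollary}[Incompatible Activations]\label{cor:pair}
There are Lipschitz activations $\sigma_1,\sigma_2$ with $s_{\{\sigma_i\}}(P)\le16P$ for $i=1,2$, but $s_{\{\sigma_1,\sigma_2\}}(P)=\Omega(P^2)$.
\end{corollary}

\section{Conclusion}

Definability in an o-minimal structure is sufficient for finite sample complexity but not necessary for it. Under Assumption~\ref{ass}, it is both necessary and sufficient for the high-accuracy sample complexity to be at most linear in the parameter count. Every other dictionary incurs at least a quadratic cost, and some incur no more.

\subsection{Future Work}

\paragraph{Discontinuous Gates.}
The proof of Proposition~\ref{prop:key} rests on the Brouwer degree. It would be interesting to identify the property that characterizes parameter counting for discontinuous gates.

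\paragraph{Bounded Depth.}
Our quadratic lower bound uses depth proportional to $P$. We do not know which dictionaries satisfy the counting law when the depth is fixed in advance.

\appendix

\section{Additional Background}

\subsection{Degree and Tame Geometry}

Let $\Omega\subset\R^k$ be bounded and open, and let $F:\overline\Omega\to\R^k$ be continuous with no zero on $\partial\Omega$. We write $\deg(F,\Omega)\in\mathbb F_2$ for the Brouwer degree at $0$, reduced modulo $2$; see~\cite[Chapter~1]{Deimling}. It is invariant under homotopies with no boundary zeros. It is additive over finitely many disjoint open subsets that contain all the zeros, and multiplicative over Cartesian products of maps. If $F$ is smooth and $0$ is a regular value, it is the parity of the number of zeros.

By cell decomposition~\cite[Chapter~3]{vdD}, a set definable in an o-minimal structure on $(\R,<)$ has finitely many connected components, and is nowhere dense if its interior is empty. We also use Tarski's theorem: every parameter-free formula over the ordered real field is equivalent to a Boolean combination of sign conditions on integer polynomials.

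\subsection{Learning Theory}

We use the following published results.
\begin{enumerate}
\item[(F1)] If $f:\R^n\times\R^P\to\R$ is definable in an o-minimal structure, then $\Pi_f(N)=O(N^P)$ \cite[Theorem~1.1]{ADHMS}.
\item[(F2)] For a class of sets with growth function $\Pi$, and the empirical measure $\Prob_N$ of $N$ i.i.d.\ points, the probability that some set $A$ in the class has $\Prob(A)-\Prob_N(A)>t\sqrt{\Prob(A)}$ is at most $4\Pi(2N)e^{-Nt^2/4}$~\cite{AST}.
\item[(F3)] Any $q\ge1$ real polynomials of degree at most $D\ge1$ in $P$ variables realize at most $(22qD)^P$ sign vectors in $\{-,0,+\}^q$. This is a weak form of Warren's bound; see~\cite{GJ}.
\item[(F4)] If $\sigma$ is continuous and not a polynomial, the span of the functions $\sigma(wx+b)$ is dense in $C(I)$ for every compact interval $I$~\cite{LLPS}. Their restrictions to $q$ distinct points therefore span $\R^q$, so $q$ units can interpolate any values at those points.
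\end{enumerate}
Our networks are jointly continuous in inputs and parameters, so the usual measurability requirements for (F2) and for empirical risk minimization are met.

\section{Proofs}

\subsection{Proof of the Key Insight}

Throughout this subsection, $\G$ has bounded folding. Composing network maps, concatenating them, taking affine combinations, and substituting constants for inputs all produce network maps. In each case the new architecture can be chosen to depend only on the old architectures, and not on any coefficients.

\begin{lemma}[Adjoining ReLU]
The dictionary $\G\cup\{\operatorname{ReLU}\}$ has bounded folding.
\end{lemma}

\begin{proof}
Let $F$ be a network map with $r$ ReLU units. Replacing each of them by zero or by the identity gives $2^r$ maps $F_b$, realized by $\G$-architectures independent of the parameters. At every point, $F$ agrees with some $F_b$.

Suppose the images of disjoint boxes $Q_1,\dots,Q_M$ under $F$ contain a non-empty open set $U$. For each $i$, the finitely many compact sets $F_b(Q_i)$ cover $U$, so one of them has interior in $U$. Shrinking $U$ successively, we obtain $b_1,\dots,b_M$ with $U\subseteq F_{b_i}(Q_i)$ for all $i$. Hence $M\le\sum_b\mu(F_b)$.
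\end{proof}

We may thus assume $\operatorname{ReLU}\in\G$, so that maxima, minima and norms are network maps.

\begin{definition}[Tests]
A \emph{basic test} on $\R^n$ is a pair of network maps, with fixed parameter values,
\[
 F:\R^n\times\R^k\to\R^k,\qquad B:\R^n\times\R^k\to\R,
\]
such that $B(x,w)\ge|w|-\rho$ everywhere for some $\rho>0$. A point $x$ is \emph{singular} if $F(x,w)=0$ and $B(x,w)=0$ for some $w$. Otherwise $x$ is \emph{regular}, and the test has the value
\[
 [F,B](x)=\deg\bigl(F(x,\cdot),\{w:B(x,w)<0\}\bigr)\in\mathbb F_2.
\]
A \emph{test} $u$ is a finite list of basic tests. It is regular where all of them are, and there $u(x)$ is the sum of their values. Its \emph{shape} is the list of their architectures. Whenever we assert that a test has a certain value at a point, we include the assertion that the point is regular.
\end{definition}

\begin{lemma}[Calculus of Tests]\label{lem:calc}\leavevmode
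\begin{enumerate}
\item[(i)] The regular points of a test form an open set on which its value is locally constant. Its value at a regular point is unchanged by subtracting sufficiently small constants from its maps.
\item[(ii)] Given two tests, their sum and their product are represented by tests at all common regular points. For a scalar network map $g$, the function $I(g>0)$ is represented by a test on $\{g\ne0\}$. The resulting shapes depend only on the given shapes and architectures.
\item[(iii)] Let $(F,B)$ be a basic test on $\R$, let $z_0<z_1$ be regular, and put $V=\{|w|<\rho+1\}$. Then
\[
 [F,B](z_0)+[F,B](z_1)=\deg\bigl((F,B),(z_0,z_1)\times V\bigr).
\]
\item[(iv)] For every shape of tests on $\R^n\times\R$, where $n\ge0$, there is $K$ with the following property. Let $u$ have that shape, let $W$ be a finite set of regular points of $u$, and let $S\subset\R^n$ be finite. Then some test of the same shape agrees with $u$ on $W$ and has at most $K$ singular points on each line $\{x\}\times\R$ with $x\in S$.
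\end{enumerate}
\end{lemma}

\begin{proof}
(i) At a regular point $x$ of a basic test, the zeros of $F(x,\cdot)$ in $\{B(x,\cdot)\le0\}$ form a compact subset of $\{B(x,\cdot)<0\}$. Enclose them in an open set $\Omega$ whose closure lies in $\{B(x,\cdot)<0\}$. By compactness, both inclusions survive any sufficiently small uniform perturbation of the two maps on $\{|w|\le\rho+1\}$ that keeps $B$ positive outside this ball. The value remains $\deg(F(x,\cdot),\Omega)$, by additivity and homotopy invariance. Moving $x$ slightly and subtracting small constants are such perturbations.

(ii) Concatenating lists gives sums. The product of two basic tests is represented by
\[
 \bigl(F_1(x,w_1),F_2(x,w_2)\bigr),\qquad \max\{B_1(x,w_1),B_2(x,w_2)\},
\]
and products of lists are expanded distributively. For $I(g>0)$, take $k=1$, $F=w$ and $B=|w|-\min\{g(x),1\}$.

(iii) The map $(F,B)$ has no zero on the boundary of $(z_0,z_1)\times V$. As in (i), all three terms are unchanged by small uniform perturbations on the closure of this set. By smooth approximation and Sard's theorem, we may assume that the maps are smooth and that $0$ is a regular value of $F$, $F(z_0,\cdot)$, $F(z_1,\cdot)$ and $(F,B)$. Then $\{F=0,\ B\le0\}\cap([z_0,z_1]\times V)$ is a compact one-dimensional manifold with boundary. Its boundary points lie on $z=z_0$, on $z=z_1$, or on $B=0$. The three terms count these three disjoint groups modulo $2$, and the total number of boundary points is even.

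(iv) It suffices to treat a basic test. The maps $\Phi_x(z,w)=(F,B)(x,z,w)$ from $\R^{k+1}$ to itself are realized by one architecture. Hence $\mu(\Phi_x)\le K$, with $K$ depending only on the shape. A value with more than $K$ preimages lies in $\bigcap_{i=0}^K\Phi_x(Q_i)$ for some disjoint rational boxes $Q_0,\dots,Q_K$. There are countably many such intersections, and each is compact with empty interior. By Baire's theorem, there are arbitrarily small $c$ having at most $K$ preimages under each $\Phi_x$ with $x\in S$. Replace $(F,B)$ by $(F,B)-c$ and apply (i).
\end{proof}

Suppose a test on a line has finitely many singular points. A singular point is a \emph{rise} if the test equals $0$ just to its left and $1$ just to its right.

\begin{lemma}[Detecting a Rise]\label{lem:rise}
Let $S\subset\R^n$ be finite. Let $u$ be a test on $\R^n\times\R$ whose singular set $\Sigma_x$ on the line over each $x\in S$ has at most $K$ points. There is a test on $\R^n$, of a shape depending only on $K$ and the shape of $u$, whose value at $x\in S$ is $1$ if $u(x,\cdot)$ has a rise and $0$ otherwise.
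\end{lemma}

\begin{proof}
We first construct a test $\mathcal Hu$ on $\R^n\times\R$, of a shape depending only on that of $u$, such that
\begin{equation}\label{eq:half}
 \mathcal Hu(x,t)=\#\{\text{rises of }u(x,\cdot)\text{ below }t\}\bmod2
 \qquad(x\in S,\ t\notin\Sigma_x).
\end{equation}
Let $\rho$ work for all basic tests of $u$. Choose $h>0$ smaller than every gap in every $\Sigma_x$. Choose $r$ larger than $\rho+1$ and than $|\zeta|+1$ for all $\zeta\in\bigcup_{x\in S}\Sigma_x$. For each ordered pair $(F,B),(F',B')$ of basic tests of $u$, equal or not, include in $\mathcal Hu$ the basic test with unknowns $(z,w,w')$ given by
\begin{align*}
 \widetilde F&=\bigl(F(x,z,w),\ B(x,z,w),\ F'(x,z+h,w')\bigr),\\
 \widetilde B&=\max\bigl\{B'(x,z+h,w'),\ z-t,\ |(z,w)|-r\bigr\}.
\end{align*}
Note that $\widetilde B\ge|(z,w,w')|-r$, as required.

Fix $x\in S$ and $t\notin\Sigma_x$. At a zero of $\widetilde F$ we have $z\in\Sigma_x$ and $|w|\le\rho$. Thus $z\ne t$ and $|(z,w)|<r$. Also $z+h\notin\Sigma_x$, so $B'\ne0$ there. Hence $\widetilde B\ne0$, and $(x,t)$ is regular.

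For each $\zeta\in\Sigma_x$ below $t$, choose an open set $\Omega_\zeta$ for $(F',B')$ at $(x,\zeta+h)$ as in the proof of Lemma~\ref{lem:calc}(i). For small intervals $I_\zeta$ around $\zeta$, the sets $I_\zeta\times V\times\Omega_\zeta$ are disjoint, lie in $\{\widetilde B<0\}$, and contain all zeros of $\widetilde F$ in $\{\widetilde B\le0\}$. On such a set, deform the argument $z+h$ of $F'$ linearly to $\zeta+h$. The first two components force $z=\zeta$ at every zero, so the deformation does not move the zeros. By multiplicativity and Lemma~\ref{lem:calc}(iii), this set contributes
\[
 \bigl([F,B](x,\zeta-)+[F,B](x,\zeta+)\bigr)\,[F',B'](x,\zeta+).
\]
Summing over ordered pairs gives $(u(x,\zeta-)+u(x,\zeta+))\,u(x,\zeta+)$. This equals $1$ exactly when $\zeta$ is a rise, which proves~\eqref{eq:half}.

The singular set of $\mathcal Hu$ over $x\in S$ is contained in $\Sigma_x$, so the construction can be iterated. If $u(x,\cdot)$ has $m$ rises, then $\mathcal Hu(x,\cdot)$ has $\lceil m/2\rceil$ rises. Since $m\le K$, the test $\mathcal H^Ku(x,\cdot)$ has one rise if $m\ge1$ and none if $m=0$. The required test is $x\mapsto\mathcal H^{K+1}u(x,T)$, where $T$ exceeds every point of $\bigcup_{x\in S}\Sigma_x$.
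\end{proof}

Call $A\subseteq\R^n$ \emph{testable} if there is one shape such that, for every finite $S\subset\R^n$, some test of that shape agrees with the indicator of $A$ on $S$.

\begin{lemma}[Testable Sets Are Tame]\label{lem:structure}
The testable sets form an o-minimal structure on $(\R,<)$. Every real-valued pointwise limit of network maps with a common architecture is definable in it.
\end{lemma}

\begin{proof}
\emph{Basic operations.} Lemma~\ref{lem:calc}(ii) gives closure under Boolean operations. Variables can be permuted or ignored, which gives Cartesian products. Suppose $g_j\to g$ pointwise, where the $g_j$ share an architecture. Given a finite $S$, choose $\eta>0$ below all positive values of $g$ on $S$. For large $j$, the test $I(g_j-\eta>0)$ agrees with $I(g>0)$ on $S$. Thus $\{g>0\}$ is testable. Applying this to $\pm(g(x)-y)$ shows that the graph of $g$ is testable. Singletons and the sets $\{x_i<x_j\}$ are obtained from affine maps.

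\emph{Subsets of the line.} Let $A\subseteq\R$ be testable. By Lemma~\ref{lem:calc}(iv), its indicator agrees on any finite set with a test having at most $K$ singular points. Between two points with different values there is a singular point. So the indicator changes value at most $K$ times along any increasing sequence, and $A$ is a finite union of points and intervals.

\emph{Projections.} Let $A\subseteq\R^n\times\R$ be testable, with constant $K$ from Lemma~\ref{lem:calc}(iv), and let $A'$ be its projection to $\R^n$. Fix a finite $S\subset\R^n$ and put $S_0=S\setminus A'$. For each $x\in S\cap A'$ choose a witness $(x,z_x)\in A$, and take $R>0$ larger than all $|z_x|$. For every finite $E\subset\R$ there is a test $u_E$, of the fixed shape, which equals $1$ at all the witnesses, equals $0$ on $S_0\times E$, and has at most $K$ singular points on each line over $S$.

Take $E_j=\{iR/j:i\in\mathbb Z,\ |i|\le j\}$. Let $Z_j$ consist of the $z\in[-R,R]$ such that $(x,z)$ is singular for $u_{E_j}$ for some $x\in S_0$. Then $Z_j$ has at most $K|S|$ points. If $x\in S_0$, $|z|\le R$ and $u_{E_j}(x,z)=1$, then $z$ is within $R/j$ of $Z_j$. After passing to a subsequence, there is a finite set $E$ such that every neighbourhood of $E$ contains $Z_j$ for all large $j$.

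By Lemma~\ref{lem:calc}(i), $u_E(x,\cdot)$ vanishes on a neighbourhood of $E$ for every $x\in S_0$. For large $j$, therefore, the product test
\[
 u(x,z)=u_E(x,z)\,u_{E_j}(x,z)\,I(R-|z|>0)
\]
vanishes at all but finitely many points of each line over $S_0$, and has no rise there. On a line over $S\cap A'$, it equals $0$ far to the left and $1$ at the witness, so it has a rise. It has at most $2K+2$ singular points on each of these lines, and its shape is independent of $S$. Lemma~\ref{lem:rise} shows that $A'$ is testable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The structure of Lemma~\ref{lem:structure} defines addition and every gate. It remains to show that either it defines multiplication or all gates are semi-algebraic.

Let $\varphi(t)=g(a+tb)$ be the restriction of a gate to a line. The third differences $\Delta_h^3\varphi$, for $h>0$, share an architecture, so their fold numbers are at most some $K$. None can take strictly alternating signs at $2K+2$ increasing points, since pairing those points would give $K+1$ disjoint intervals whose images contain a neighbourhood of $0$. Thus $\Delta_h^3\varphi$ has a constant weak sign on each interval cut out by at most $2K$ points.

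Let $h\to0$ along a sequence for which these points converge in $[-\infty,\infty]$ and the signs stabilize. Since $h^{-3}\Delta_h^3\varphi\to\varphi'''$ as distributions, $\varphi'''$ has a sign on each of finitely many open intervals with cofinite union. On each of them, $\varphi$ is $C^1$ and $\varphi'$ is convex or concave, hence locally Lipschitz. If $\varphi'$ is non-constant on one of them, then $\varphi''(t_0)$ exists and is non-zero at some point $t_0$, and
\[
 \frac{\varphi(t_0+ht)+\varphi(t_0-ht)-2\varphi(t_0)}{h^2\varphi''(t_0)}\longrightarrow t^2.
\]
Lemma~\ref{lem:structure} then defines squaring, and hence multiplication.

Otherwise, every gate $g$ is piecewise affine with finitely many pieces on each line. For each direction $v$ among the $e_i$ and $e_i+e_j$, consider the set of $x$ at which $t\mapsto g(x+tv)$ is not affine near $0$. This set is definable, since local affinity of a continuous function is expressed by the midpoint identity. It has empty interior, so it is nowhere dense. Removing the closures of these finitely many sets leaves a dense open definable set $\Omega$.

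On $\Omega$, the distributional derivative $\partial_v^2g$ vanishes for each of these directions. So the Hessian vanishes, and $g$ is affine on each of the finitely many components of $\Omega$. By density, $g$ agrees at every point with one of finitely many affine functions $\ell_1,\dots,\ell_q$. On each convex set where all signs of $\ell_i-\ell_j$ are fixed, continuity forces $g$ to agree with a single $\ell_i$. Hence every gate is semi-algebraic, and $\G$ is o-minimal.
\end{proof}

\subsection{Proofs of the Statistical Dichotomy}

\begin{lemma}[Folding Stores Words]\label{lem:words}
Suppose $\G$ does not have bounded folding. There is an architecture with $k$ inputs and $k$ outputs such that, for every $M$, there are distinct $q_1,\dots,q_M\in\R^k$ with the following property. For every $\eta>0$, the architecture realizes a map $T$ for which each word $(i_1,\dots,i_L)$ over $[M]$ has a \emph{seed} $s\in\R^k$, meaning that
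\[
 |T^{l-1}(s)-q_{i_l}|<\eta\qquad(l\in[L]).
\]
\end{lemma}

\begin{proof}
Take an architecture with unbounded fold number. It realizes a map $F$ with disjoint boxes $Q_1,\dots,Q_M$ whose images contain a common non-empty open set $U$. If we bisect all sides of $Q_i$, the image of one of the resulting boxes has interior in $U$. We may replace $Q_i$ by that box and shrink $U$. Repeating this for all $i$ gives nested boxes converging to distinct points $q_i$.

Given $\eta$, stop when all the boxes have diameter less than $\eta$. Choose $\alpha>0$ and $\beta\in\R^k$ so that $\alpha U+\beta$ contains all of them, and put $T=\alpha F+\beta$. Then $T(Q_i)\supseteq Q_j$ for all $i,j$. Start at a point of $Q_{i_L}$ and take successive preimages in $Q_{i_{L-1}},\dots,Q_{i_1}$.
\end{proof}

\begin{lemma}[Tables over an Unbounded Alphabet]\label{lem:table}
Suppose Assumption~\ref{ass} holds and $\G$ is not o-minimal. There is $C$ such that, for all $n\ge L\ge1$, some layered network $A$ of width at most $C$ and depth at most $CL$, with at most $Cn$ parameters, has the following property.

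For every $M\ge2$ there are distinct reals $v_1,\dots,v_M$ such that, for every $\gamma>0$, there are inputs $x_{j,l}$, indexed by $[n]\times[L]$, for which every table $\tau:[n]\times[L]\to[M]$ admits a parameter $\theta_\tau$ with
\[
 |A(x_{j,l},\theta_\tau)-v_{\tau(j,l)}|<\gamma\qquad\text{for all }j,l.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:key}, Lemma~\ref{lem:words} applies. Choose an affine map $\lambda:\R^k\to\R$ for which the values $v_i=\lambda(q_i)$ are distinct, with $v_1=0$ and $v_2=1$.

The activation $\sigma$ is locally absolutely continuous and not affine. It is therefore differentiable at points $c_0,c_1$ with $\sigma'(c_0)\ne\sigma'(c_1)$, and we may assume $\sigma'(c_0)\ne0$. Put $c(t)=c_0+t(c_1-c_0)$ and
\[
 \psi_h(v,t)=\frac{\sigma(c(t)+hv)-\sigma(c(t))-\sigma(c_0+hv)+\sigma(c_0)}{h\,(\sigma'(c_1)-\sigma'(c_0))}.
\]
Then $\psi_h(v,0)=0$, while $\psi_h(v,1)\to v$ as $h\to0$. For inputs $(e,y)\in\R^n\times\R^k$ and a matrix $W\in\R^{k\times n}$, consider
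\begin{equation}\label{eq:lookup}
 \sum_{l=1}^L\psi_h\Bigl(\lambda\bigl(T^{l-1}(We)\bigr),\ \lambda\bigl(T^{l-1}(y)\bigr)\Bigr).
\end{equation}
Let the $j$th column of $W$ be a seed for the word $\tau(j,\cdot)$. Let $x_{j,l}=(e_j,y_l)$, where $y_l$ is a seed for the word with $2$ in position $l$ and $1$ elsewhere. These inputs do not depend on $\tau$. Choose $h$ so that $|\psi_h(v_i,1)-v_i|<\gamma/3$ for all $i$. Then choose $\eta$, and with it $T$ and the seeds, small enough that~\eqref{eq:lookup} at $x_{j,l}$ is within $2\gamma/3$ of $v_{\tau(j,l)}$ for all $\tau,j,l$. This is possible because $\psi_h$ and $\lambda$ are continuous.

The sum~\eqref{eq:lookup} is computed in $L$ stages of bounded size. Only two states in $\R^k$ and a running sum pass from one stage to the next. It is thus a layered computation of bounded width and depth $O(L)$, if identity units are allowed. Replace each identity unit by a \emph{relay}
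\[
 v\longmapsto\frac{\sigma(c_0+h'v)-\sigma(c_0)}{h'\sigma'(c_0)}.
\]
Relays converge to the identity locally uniformly as $h'\to0$. Only finitely many tables and inputs are involved, so for small $h'$ the outputs change by less than $\gamma/3$. The first layer has $O(n)$ parameters and every later layer has $O(1)$. The architecture is independent of $M$ and $\gamma$.
\end{proof}

The next lemma converts counting into sample complexity. Both parts follow standard arguments; compare~\cite{MN}.

\begin{lemma}[From Labelings to Learning Rates]\label{lem:stat}\leavevmode
\begin{enumerate}
\item[(i)] Every network satisfies $s(f)\le16\,d(f)$.
\item[(ii)] Fix $D\ge1$. Suppose that for every $M\ge2$ there are inputs indexed by $[D]\times[M]$ on which the classifiers of $f$ realize the indicator of the graph of every $\tau:[D]\to[M]$. Then $N_f(\eps)\ge(D/5)\,\eps^{-1}\ln(1/\eps)$ for all sufficiently small $\eps$.
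\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply (F2), with $t=\sqrt\eps/2$, to the sets where a classifier of $f$ disagrees with the target. Except with probability $4\Pi_f(2N)e^{-N\eps/16}$, every classifier of error greater than $\eps$ disagrees with the target on at least $N\eps/2$ sample points. Condition on the sample inputs. By Hoeffding's inequality, a labeling with $m$ such disagreements has empirical error at most that of the target with probability at most $e^{-m/8}$. A union bound over at most $\Pi_f(N)$ labelings shows that empirical risk minimization fails with probability at most $5\Pi_f(2N)e^{-N\eps/16}$. This tends to $0$ as $\eps\to0$ when $N=\lceil16d'\eps^{-1}\ln(1/\eps)\rceil$ and $d'>d(f)$.

(ii) Take $M=\lfloor1/(2\eps)\rfloor$. Let $X$ be uniform on the $DM$ inputs, choose $\tau$ uniformly, and flip each label independently with probability $1/4$. Compare the law of one example with its law under the all-zero target. The Kullback--Leibler divergence is $(\ln3)/(2M)$. So the mutual information between $\tau$ and the learner's output is at most $N(\ln3)/(2M)$.

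If one classifier is $\eps$-accurate for two tables, those tables differ in at most $\eps DM\le D/2$ positions. A classifier is therefore accurate for at most $2^DM^{D/2}$ of the $M^D$ tables. An output independent of $\tau$ would succeed with probability at most $(4/M)^{D/2}$. Applying the data-processing inequality to the event of success, which has probability at least $1/2$, gives
\[
 \frac{N\ln3}{2M}\ge\frac D4\ln\frac M4-\ln2.
\]
Hence $N\ge(D/(4\ln3)-o(1))\,\eps^{-1}\ln(1/\eps)$, and $4\ln3<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) A network over an o-minimal dictionary is definable jointly in its inputs and parameters. Apply (F1) and Lemma~\ref{lem:stat}(i).

(b) Choose a compact interval on which $\sigma$ is not affine, and subtract its chord. After a possible change of sign, the difference has a positive maximum. Let $c$ be the largest maximizer, which is an interior point. With a suitable sign,
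\[
 \chi(v)=\pm\bigl(2\sigma(c)-\sigma(c+v)-\sigma(c-v)\bigr)
\]
vanishes at $0$ and is positive for all small $v\ne0$.

Take $A$ from Lemma~\ref{lem:table}. Add one input $v$, carry it through the layers by relays, and append a layer computing
\[
 \delta-\chi\bigl(\kappa\,(A(x,\theta)-v)\bigr).
\]
This defines an architecture $f$ of the required size, independent of $M$. Given $M\ge2$, choose $\kappa>0$ so that $\chi(\kappa(v_i-v_{i'}))>0$ whenever $i\ne i'$, and choose $\delta>0$ below all these values. For small enough $\gamma$ and accurate enough relays, the output at $(x_{j,l},v_i)$ under $\theta_\tau$ is positive exactly when $\tau(j,l)=i$.

Thus $\Pi_f(nLM)\ge M^{nL}$ for every $M$, which gives the growth bound. Lemma~\ref{lem:stat}(ii), with $D=nL$, gives the sample-complexity bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Use Lemma~\ref{lem:table} with $L=n\ge4$ and $M=2^b$, where $b=\lfloor\frac12\log_2n\rfloor$. Then $Mb\le n$. Choose $u_1,\dots,u_b$ so that the $Mb$ numbers $v_i+u_t$ are distinct. By (F4), a layer of $Mb$ units realizes a continuous function $\xi$ such that $\xi(v_i+u_t)$ is $+1$ if the $t$th binary digit of $i-1$ is $1$, and $-1$ otherwise.

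Consider $\xi(A(x,\theta)+u)$, with the extra input $u$ carried by relays. This layered network has $O(n)$ parameters. For small enough $\gamma$ and accurate enough relays, its sign at $(x_{j,l},u_t)$ under $\theta_\tau$ gives the $t$th digit of $\tau(j,l)-1$. These digits can be prescribed arbitrarily, so $n^2b$ points are shattered. Take $n$ to be a sufficiently small constant multiple of $P$.
\end{proof}

\subsection{Proof of Optimality}

Two increasing tuples of integers $(j_i)$ and $(j_i')$ have the \emph{same position over} $J$ if $j_i-c$ and $j_i'-c$ have the same sign in $\{-,0,+\}$ for all $i$ and all $c\in J$. The point of the next lemma is that the size of $J$ does not depend on the number or complexity of the formulas.

\begin{lemma}[Few Terms of a Fast Sequence Matter]\label{lem:fast}
Let $\Phi$ be a finite set of parameter-free formulas $\varphi(x,y)$ over the ordered real field, with $x\in\R^n$, $y\in\R^m$ and $n,m\ge1$. There is an integer $e=e(\Phi)$ with the following property. Suppose $a_1\ge2^e$ and $a_{j+1}\ge a_j^e$ for all $j$. Then for each $x$ there is a set $J$ of at most $65nm^2$ positive integers such that, for $\varphi\in\Phi$ and $j_1<\dots<j_m$, the truth of $\varphi(x,a_{j_1},\dots,a_{j_m})$ depends only on the position of $(j_i)$ over $J$.
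\end{lemma}

\begin{proof}
By Tarski's theorem, it suffices to control the signs of finitely many integer polynomials $p(x,y)$. Let $\Delta$ bound their degrees. For each $p$ and each $I\subseteq[m]$, expand $p$ in the variables $(y_i)_{i\notin I}$. Its coefficients are polynomials in $(x,y_I)$.

Fix $x$. For a finite set $J'$ of indices, let $\mathcal R(J')$ consist of the absolute values of all quotients of two non-zero coefficients in one such expansion, evaluated with the entries of $y_I$ in $\{a_j:j\in J'\}$. The \emph{level} of $u>0$ is the number of $j$ with $a_j\le u$. Call a level of an element of $\mathcal R(J')$ \emph{new} if its distance from $J'\cup\{0\}$ is at least $2$.

\emph{Step 1: there are at most $2n$ new levels.} Otherwise we can choose $u_0,\dots,u_n\in\mathcal R(J')$ with new levels that are pairwise at distance at least $2$. Up to sign, they are values of rational functions of $x$ and of distinct elements $b_1,\dots,b_q$ of $\{a_j:j\in J'\}$, where $q\le(n+1)m$. Any $n+1+q$ rational functions over $\mathbb Q$ in $n+q$ variables are algebraically dependent. So a non-zero integer polynomial vanishes at $(u_0,\dots,u_n,b_1,\dots,b_q)$. It can be chosen from a finite list depending only on $\Phi$.

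Arrange these numbers in increasing order. The first is at least $2^e$, and each later one is at least the $e$th power of its predecessor. For $e$ large in terms of the list, the lexicographically leading term of the polynomial exceeds the sum of the absolute values of all its other terms. This is a contradiction.

\emph{Step 2: construction of $J$.} Put $J_0=\emptyset$. Let $J_{r+1}$ consist of the positive integers within distance $3$ of $J_r\cup\{0\}$ or of a new level of $\mathcal R(J_r)$. Then $J_{r+1}$ contains every positive integer within distance $2$ of any level of $\mathcal R(J_r)$. By Step~1, $J_r$ lies within distance $3r$ of a set of at most $2nr+1$ integers. Hence $J=J_{m+1}$ has at most $(2n(m+1)+1)(6m+7)\le65nm^2$ elements.

\emph{Step 3: the signs depend only on the position.} Let $(j_i)$ and $(j_i')$ have the same position over $J$. Choose $r\in\{0,\dots,m\}$ so that no $j_i$ lies in $J_{r+1}\setminus J_r$, and put $I=\{i:j_i\in J_r\}$. The tuples agree on $I$, and all their other entries lie outside $J_{r+1}$. After substituting $x$ and the common entries, write $p=\sum_\alpha c_\alpha y^\alpha$ in the remaining variables.

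Consider two distinct non-zero terms, ordered so that $u=|c_\alpha/c_\beta|\ge1$, and let $\ell$ be the level of $u$. Let $i$ be the largest index with $\alpha_i\ne\beta_i$, and put $z=a_{j_i}$. For large $e$, the number $y^{\alpha-\beta}$ or its reciprocal, according to the sign of $\alpha_i-\beta_i$, lies in $[z^{1/2},z^\Delta]$. Also $|j_i-\ell|\ge3$.
\begin{itemize}
\item If $j_i>\ell$, then $u\le z^{1/e}$, and the term with the higher power of $z$ is larger in absolute value.
\item If $j_i<\ell$, then $u\ge z^e$, and the term indexed by $\alpha$ is larger in absolute value.
\end{itemize}
In either case the larger term wins by a factor of at least $a_1^{1/4}$, which exceeds the number of terms when $e$ is large. Since $\ell+1\in J$, the same case occurs for $j_i'$. Thus the same term dominates $p$ at both tuples, unless all coefficients vanish. The signs agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
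We take $d_1=2$ and $d_{j+1}=d_j^{e_j}$, for a non-decreasing sequence of integers $e_j\ge2$ specified below, and put
\[
 \sigma_*(u)=\max\Bigl\{0,\ 1-\min_j|u-d_j|\Bigr\}.
\]
This function is $1$-Lipschitz. The set $\sigma_*^{-1}(1)$ is infinite and discrete, so no o-minimal structure defines it. Call $(-\infty,d_1]$ and the intervals $[d_j,d_{j+1}]$ \emph{pieces}. On a piece, $\sigma_*$ is given by a semi-algebraic expression in its argument and the finite endpoints of that piece.

\emph{Choice of the exponents.} Consider an architecture with $P$ parameters and a sample of size $N$, and put $t=NP$. After discarding unused inputs, the sample has at most $t$ coordinates and gives rise to at most $t$ pre-activations. Let $x\in\R^{2t}$ list the sample and $d_1,\dots,d_t$, padded with zeros. Let $y\in\R^{2t}$ be further variables.

Fix a labeling of the sample. Assign to each pre-activation either $(-\infty,d_1]$ or an interval between neighbouring entries of the list $d_1,\dots,d_t,y_1,\dots,y_{2t}$. Evaluate each unit by the expression associated with its assigned interval. There is a parameter-free formula $\varphi(x,y)$ saying that, for some $\theta$, every pre-activation lies in its assigned interval and the outputs give the chosen labeling.

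For fixed $t$, there are finitely many architectures, labelings and assignments. They give a finite set $\Phi_t$ of formulas, independent of the values of the $d_j$. Choose $e_t\ge e(\Phi_t)$ for every $t$. Then Lemma~\ref{lem:fast} applies to $\Phi_t$ and the tail $d_{t+1},d_{t+2},\dots$. For our fixed sample, it gives a set $J$ of $O(t^3)$ indices greater than $t$.

\emph{Reduction to polynomially many bumps.} Suppose some $\theta$ realizes a labeling. For each pre-activation choose a piece containing it. Choose $t<j_1<\dots<j_{2t}$ to include all indices above $t$ of endpoints of these pieces. The corresponding formula holds at $y=(d_{j_i})$.

Split $(j_i)$ into maximal runs of consecutive integers. If a run does not meet $J$ and does not begin immediately after an element of $J\cup\{t\}$, shift it down by one. This preserves the position over $J$, keeps consecutive indices consecutive, and never moves the index $t+1$. Repeat, recomputing the runs each time, until no such run remains. The resulting tuple $(j_i')$ lies within distance $2t$ of $J\cup\{t\}$.

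The formula still holds at $y=(d_{j_i'})$, and each assigned interval is still a piece. So some parameter realizes the same labeling using only pieces whose endpoint indices lie in
\[
 J^*=[t]\cup\{j\ge1:\operatorname{dist}(j,J\cup\{t\})\le2t\}.
\]
This set has $O(t^4)$ elements and does not depend on the labeling. Every labeling of our sample is therefore also realized with $\sigma_*$ replaced by $\max\{0,1-\min_{j\in J^*}|u-d_j|\}$. The latter is piecewise affine with $O(t^4)$ breakpoints.

\emph{Counting.} We finish with the layer-by-layer argument of~\cite{BMM}. Once the affine pieces used by the units of depth less than $l$ are fixed on the sample, the pre-activations at depth $l$ are polynomials in $\theta$ of degree at most $l$. Their positions among the breakpoints are determined by the signs of $O(t^5)$ such polynomials. Applying (F3) at each of the $L$ depths, and once more to the outputs, gives
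\[
 \Pi_f(N)\le\bigl(C_0t^5(L+1)\bigr)^{P(L+1)}\le(2NP)^{CPL}
\]
for absolute constants $C_0$ and $C$. Hence $d(f)\le CPL$, and Lemma~\ref{lem:stat}(i) bounds $s(f)$. If $K$ points are shattered, then $2^K\le(2KP)^{CPL}$, so $K=O(PL\log(2P))$.
\end{proof}

\subsection{Proofs regarding Architectures}

\begin{proof}[Proof of Corollary~\ref{cor:mlp}]
The definable case follows from (F1) and Lemma~\ref{lem:stat}(i). A non-definable $\sigma$ is not a polynomial, so $\{\sigma\}$ satisfies Assumption~\ref{ass}. The layered networks of Theorem~\ref{thm:main}(b), with $n=L$, are the required MLPs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
By Corollary~\ref{cor:char} or Theorem~\ref{thm:vc}, $\G$ is o-minimal. The first claim follows from $C^r$ cell decomposition~\cite[Chapter~7]{vdD}. Adjoining the exponential function to an o-minimal expansion of the real field preserves o-minimality~\cite{Sp}. All the listed layers are definable in the resulting structure~\cite[Section~4]{source}, so (F1) applies.
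\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
Rolin, Speissegger and Wilkie~\cite{RSW} proved that every $C^\infty$ function on $[-1,1]$ is a sum of two $C^\infty$ functions, each definable in some o-minimal expansion of the real field. Apply this to $e^{-1/x^2}\sin(1/x)$, extended by $0$ at the origin. Extend both summands continuously by constants outside $[-1,1]$ to obtain Lipschitz functions $\sigma_1,\sigma_2$. Each singleton dictionary is o-minimal, which gives the upper bounds. The sum $\sigma_1+\sigma_2$ has infinitely many isolated zeros. So the pair is not o-minimal, and at least one of its members is not a polynomial. Theorem~\ref{thm:main}(b) gives the lower bound.
\end{proof}

\end{document}
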